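# Young's Theorem at Higher Degrees of Consistency, and the Learnability of Neutral Generalized Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized scoring rules are graded by their degree of consistency $t$. Young's theorem describes the neutral rules of degree one: they are the positional scoring rules. We extend this description to every degree $t\le (m-3)/2$, where $m\ge 9$ is the number of alternatives. Under a cancellation axiom and a weak condition on ties, the neutral $t$-consistent rules are, up to tie-breaking, exactly those that rate each alternative by the best of $t$ positional scores. These scores may depend on the parity of a ballot. The range of $t$ is asymptotically within a factor of two of optimal. We also show that for all $m$ and $t$, neutral $t$-consistent rules with fixed tie-breaking can be learned from polynomially many examples. Under standard cryptographic assumptions, they cannot be learned in polynomial time.

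## 1 Introduction

Suppose that a designer can name the winner of any election but cannot write down the rule behind these choices. We would like to recover a short description of the rule from examples. Generalized scoring rules (GSRs) are a natural place to look, because they include most rules in use. However, even a consistent GSR can take $m!$ numbers to specify.

Neutrality changes this. By the theorem of Smith (1973) and Young (1975), a neutral and consistent rule is, apart from ties, given by one vector of $m$ scores. But consistency is a demanding axiom. A general GSR satisfies it only within each of $t$ classes of profiles, and these classes need not be symmetric even when the rule is. Haghtalab (n.d.) suggested that neutral $t$-consistent rules might nevertheless be learnable in polynomial time. Behind this suggestion is a structural question: *what does Young's theorem become when $t>1$?*

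**Our Model:** We use the degree of consistency of Xia and Conitzer (2009) and distribution-free PAC learning. An anonymous single-winner rule generally cannot break ties neutrally. We therefore state neutrality, and our structural results, for the set of co-winners. For learning, ties among co-winners are broken in a fixed order.

We prove three groups of results.

- **Dimension.** The co-winners of any $t$-consistent rule are determined by $mt-1$ additive tallies, and this is tight (Theorem 1). The reason is geometric: when a convex set is cut into $n$ convex pieces, the normals of the cuts span at most $n-1$ dimensions.
- **Characterization.** Our main result extends Young's theorem to $t\le(m-3)/2$. The neutral, cancellative, non-degenerate $t$-consistent rules are the *best-of-$t$ rules* (Theorem 3). This fails at $t=m-1$.
- **Learnability.** For all $m$ and $t$, neutral $t$-consistent rules have Natarajan dimension $O(m^2t^3\log (mt))$ (Theorem 4). Learning them is at least as hard as learning intersections of $t$ halfspaces (Theorem 5).

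Section 2 reviews earlier work, and Section 3 gives definitions. Section 4 proves the structural results, and Section 5 turns to learning.

## 2 Related Work

Xia and Conitzer (2008) introduced GSRs. They later characterized them as the anonymous rules of finite degree of consistency (Xia and Conitzer, 2009). Haghtalab (n.d.) showed that a $t$-consistent rule can be read from the sorted order of $\binom{mt}{2}+1$ tallies. Theorem 1 uses linearly many tallies, but it allows linear tests on them, so it is not a bound on the order in that sense.

Young's theorem has been extended to other kinds of ballots (Myerson, 1995), and weaker forms of consistency have been used to characterize particular sequential rules (Lederer, 2026). We know of no earlier classification of neutral rules of any given degree $t\ge2$.

Procaccia et al. (2009) proved that positional scoring rules are efficiently learnable. Caragiannis and Fehrs (2021) and Xia (2025) bound the sample complexity of other explicitly parameterized families. Xia's bound for general linear rules grows with the number of possible ballots, which is $m!$ here. Haghtalab's bound is in terms of the dimension of all consistent rules on $mt$ alternatives, without neutrality.

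Several ideas in our proofs come from elsewhere. Lemma 2 adapts the matching proof of Tarsi's lemma on minimally unsatisfiable formulas (Aharoni and Linial, 1986). Theorem 2 exploits the absence of small representations, as Gowers (2008) does for quasirandom groups. Lifting a subdivision to a convex function is a classical method (see Aurenhammer, 1987). Daugherty et al. (2009) apply representation theory to voting, and León and Ziegler (2015) study general convex partitions.

## 3 Preliminaries

### Basics of Voting

Let $C=\{1,\dots,m\}$ be the alternatives, with $m\ge2$, and let $L$ be the set of rankings of $C$. All rules are anonymous. A *profile* is therefore a nonzero vector $P\in\mathbb N^L$, and a *rule* $r$ assigns a winner to each profile. We also consider fractional profiles $p\in\mathbb R^L_{\ge0}$.

A rule is *$t$-consistent* if the profiles can be partitioned into $t$ classes with the following property. Whenever $P$ and $P'$ have the same class and the same winner, $P+P'$ has that class and that winner.

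A ranking is even or odd as a permutation of $1\succ\dots\succ m$. Let $\mathbf 1_+$ and $\mathbf 1_-$ be the profiles with one copy of each even ranking and each odd ranking, respectively. Let $x_a(p)\in\mathbb R^{[m]\times\{+,-\}}$ record how many ballots of each parity put $a$ in each position. Let $G_a$ be the group of even permutations of $C$ that fix $a$. Its orbits on $L$ are given by the parity and the position of $a$.

We identify vectors with linear functions through the standard inner product. A *scoring vector* is a member of
$$X=\Big\{s\in\mathbb R^{[m]\times\{+,-\}}:\ \sum_k s(k,+)=\sum_k s(k,-)=0\Big\}.$$
The *$s$-score* of $a$ is the linear function $s_a(p)=s(x_a(p))$. Ordinary positional scores, shifted to have mean zero, are those with $s(k,+)=s(k,-)$.

**Definition 1 (Best-of-$t$ rule).** Let $\mathcal S$ be a nonempty set of at most $t$ nonzero scoring vectors that is closed under exchanging the two parities. The *best-of-$t$ rule* of $\mathcal S$ elects the first alternative $a$ that maximizes $\max_{s\in\mathcal S}s_a(P)$.

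For $m\ge4$ and $u^1,\dots,u^m\in X$,
$$\sum_c u^c_c\equiv0\quad\Longleftrightarrow\quad u^1=\dots=u^m. \tag{1}$$
The implication from right to left is immediate. For the other, average over the rankings of parity $\epsilon$ that put $c$ in position $k$. This gives $u^c(k,\epsilon)=\frac1{m-1}\sum_{e\ne c}u^e(k,\epsilon)$, so every $u^c$ equals their mean.

### Generalized Scoring Rules

A *tiling* of a set is a finite family of closed, full-dimensional convex polyhedra, with disjoint interiors, whose union is that set. A *wall* is an intersection of two tiles that has codimension one. A *generic* point is one outside a suitable finite union of lower-dimensional sets.

The next lemma is the geometric description of GSRs due to Xia and Conitzer (2009), in the form that we need.

**Lemma 1.** *For a $t$-consistent rule $r$, there is a tiling of $\mathbb R^L_{\ge0}$ by cones labeled with alternatives, with each label used at most $t$ times, such that $r$ elects the label at every profile in the interior of a tile.*

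*Proof.* The profiles with a given class and winner form a set $S$ that is closed under addition. Let $K$ be the closed convex cone that it generates. A profile $P\in\operatorname{int}K$ is a nonnegative rational combination of members of $S$, so a multiple of $P$ is in $S$. Multiples of $P$ have the same class and winner as $P$, so $P\in S$.

Hence these cones have disjoint interiors. They cover the orthant, and so do the full-dimensional ones among them. Each of the latter is the part of the orthant cut out by hyperplanes separating it from the others, so it is polyhedral. □

Let $W_a$ be the union of the tiles labeled $a$. It depends only on $r$, since it is determined by the outcomes outside any finite union of hyperplanes. Call $a$ a *co-winner* at $p$ if $p\in W_a$. This means that $a$ wins throughout open sets arbitrarily close to $p$. Outside finitely many hyperplanes, $r$ elects the unique co-winner.

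**Definition 2.** A $t$-consistent rule is

- *neutral* if $\sigma W_a=W_{\sigma(a)}$ for all $a\in C$ and $\sigma\in S_m$;
- *cancellative* if adding a positive multiple of $\mathbf 1_+$ or $\mathbf 1_-$ never changes the co-winners;
- *non-degenerate* if, for each $a$, the profiles with $m$ co-winners have empty interior within the $G_a$-invariant fractional profiles.

For $m\ge4$, the profiles $\mathbf 1_\pm$ put every alternative equally often in every position and have all majority margins zero. So scoring rules and margin-based rules are cancellative. Non-degeneracy says that when the voters single out one alternative, a tie among all alternatives is exceptional.

### Tools

We use three classical results.

- **Rado's theorem** (Rado, 1942). Given finitely many finite sets of vectors, suppose that any $k$ of the sets together span at least $k$ dimensions, for every $k$. Then one can choose a vector from each set so that the chosen vectors are linearly independent.
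- **The Tietze–Nakajima theorem** (Tietze, 1928). A closed, connected, locally convex subset of $\mathbb R^N$ is convex.
- **Small representations** (Rasala, 1977; James and Kerber, 1981). Let $m\ge9$. The only irreducible representations of $S_m$ of dimension below $m(m-3)/2$ are the trivial one, the standard one, and their products with the sign. Every nontrivial irreducible representation of $G_a\cong\mathrm{Alt}(m-1)$ has dimension at least $m-2$.

## 4 Properties of Neutral GSRs

We first bound the dimension of a tiling by its number of tiles. We then show that a symmetric set with few tiles is convex, and use this to characterize neutral rules.

### Relation between Dimension and Consistency

Fix a tiling, and let $Q$ be a nonempty open convex subset of its union. Let $n(Q)$ be the number of tiles that meet $Q$. Let $U(Q)$ be the span of the normal vectors of the walls that meet $Q$. If a tile $K$ meets $Q$, then
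$$K\cap Q=\{p\in Q:\ p\text{ is on }K\text{'s side of every wall of }K\text{ that meets }Q\}. \tag{2}$$
Indeed, a segment from a generic point of $K\cap Q$ to a point of $Q\setminus K$ leaves $K$ through such a wall.

Suppose that the tiles are cones and that $Q=\{\ell>0\}$ is a halfspace. By (2), $K\cap Q$ is invariant under translations orthogonal to $U(Q)+\mathbb R\ell$. The closed convex set $K$ then has the same invariance. So in this case,
$$\text{all facet normals of a tile that meets }Q\text{ lie in }U(Q)+\mathbb R\ell. \tag{3}$$

**Lemma 2.** *Let cones tile $\mathbb R^N$, let $H=\{\ell>0\}$ be a halfspace, and let $J$ be the set of tiles that miss $H$. Then $\dim U(\mathbb R^N)\le\dim U(H)+|J|$.*

*Proof.* Write $U=U(H)$ and $U'=U+\mathbb R\ell$.

First let $J=\emptyset$. If $\ell\in U$, apply (3). Otherwise, take any $y\in U^\perp$ with $\ell(y)>0$. By (2), $y$ is a recession direction of every tile. Each wall has a tile on either side, so its normal is orthogonal to $y$. Such vectors $y$ span $U^\perp$, so all normals lie in $U$.

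Now let $J\neq\emptyset$. For $I\subseteq J$, let $\delta(I)$ be the dimension, modulo $U'$, of the span of the facet normals of the tiles in $I$. By (3), it suffices to show that $\delta(J)\le|J|-1$.

Suppose not. Then $|I|-\delta(I)$ is maximized by some $I\ne J$, since its value at $J$ is at most its value at $\emptyset$. Let $U''$ be spanned by $U'$ and the facet normals of the tiles in $I$. By maximality, $\delta(I\cup I')-\delta(I)\ge|I'|$ for all $I'\subseteq J\setminus I$. Rado's theorem gives a facet inequality $h_K\ge0$ of each $K\in J\setminus I$ such that the $h_K$ are independent modulo $U''$.

Start at an interior point of a tile in $J\setminus I$, and move orthogonally to $U''$ to a point where every $h_K$ is negative. This point lies in no tile of $J\setminus I$. It lies in no other tile either, because those tiles are invariant under the move. This is a contradiction. □

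**Lemma 3.** *If $Q_0\subseteq Q_1$ are nonempty open convex subsets of the union of a tiling, then*
$$\dim U(Q_1)-\dim U(Q_0)\le n(Q_1)-n(Q_0).$$
*In particular, $\dim U(Q)\le n(Q)-1$ for every such set $Q$.*

*Proof.* Choose smooth, strictly convex compact bodies $B_i\subset Q_i$ with $B_0\subset\operatorname{int}B_1$, such that $\operatorname{int}B_i$ meets the same tiles and walls as $Q_i$. Let $B_\lambda=(1-\lambda)B_0+\lambda B_1$. These bodies are smooth and strictly convex, and they grow strictly and continuously.

The sets of tiles and walls that meet $\operatorname{int}B_\lambda$ change only when a tile or wall touches $B_\lambda$ without meeting its interior. By strict convexity, it touches at a single point $x$.

The tangent cones at $x$ of the tiles that contain $x$ tile the whole space. Let $H$ be the open halfspace of directions pointing into $B_\lambda$ at $x$. A tile or wall through $x$ meets $\operatorname{int}B_\lambda$ exactly when its tangent cone meets $H$. By Lemma 2, the new walls at $x$ raise $\dim U$ by at most the number of new tiles at $x$.

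Each new tile is counted once, so summing proves the inequality. For the last claim, take $Q_0$ inside one tile. □

Call a wall in Lemma 1 *essential* if its two tiles have different labels. Let $V\subseteq\mathbb R^L$ be the span of the normals of the essential walls. It is determined by the sets $W_a$, so it is $S_m$-invariant when the rule is neutral.

**Theorem 1.** *For every $t$-consistent rule, $\dim V\le mt-1$. Each $W_a$ is a union of at most $t$ sets, each cut out of the orthant by at most $(m-1)t$ inequalities $h\ge0$ with $h\in V$.*

*Proof.* The first claim is Lemma 3, applied to the open orthant.

Let $K$ and $K'$ be tiles with different labels. A generic translate of a segment parallel to $V^\perp$ meets no essential wall, so the label is constant along it. Hence $\operatorname{int}K+V^\perp$ misses $\operatorname{int}K'$. Separating these cones gives a nonzero $h_{K,K'}\in V$ that is nonnegative on $K$ and nonpositive on $K'$.

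For $K$ labeled $a$, intersect the orthant with all the halfspaces $h_{K,K'}\ge0$. The result contains $K$, and its interior misses all tiles with other labels. So it lies in $W_a$. □

The bound is attained whenever $mt\le m!$. Assign $t$ rankings to each alternative, all distinct, and elect the owner of the most frequent assigned ranking.

**Corollary 1.** *Let $m\ge9$ and $t\le(m-3)/2$. For a neutral $t$-consistent rule, every member of $V$ is a linear function of $x_1,\dots,x_m$. In particular, these counts determine the co-winners.*

*Proof.* The space $V$ is a subrepresentation of the regular representation $\mathbb R^L$, and its dimension is below $m(m-3)/2$. So it lies in the isotypic components of the four small irreducible representations. These components are spanned by their matrix coefficients. Together they form the span of the indicators of "$a$ is in position $k$" and the products of these indicators with the sign. □

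### Symmetric Sets with Few Tiles

The difficulty in going further is that the tiles need not share the symmetry of the rule. We deal with this by comparing all images of one tiling under the group.

**Lemma 4.** *Let $T$ be a non-convex cone, and let $Q\subseteq T$ be a nonempty open convex cone. Suppose that we are given a nonempty family of tilings $\mathcal K_i$ of $T$ by cones, and subspaces $U_i$, such that*

$(*)$ *every tile of $\mathcal K_i$ meets $Q$, and every wall of $\mathcal K_i$ that meets $Q$ has its normal in $U_i$.*

*Then there is a two-dimensional subspace $E$ with $E\cap U_i\ne\{0\}$ for all $i$.*

*Proof.* Two operations preserve $(*)$. We may enlarge $Q$ within $T$, by Lemma 3. We may also pass to tangent cones at a point $y\in\overline Q$, replacing $Q$ by the open cone generated by $Q-y$.

Let $\Lambda$ be the largest subspace with $T+\Lambda=T$. Passing to the tangent cone at $y\notin\Lambda$ enlarges $\Lambda$. After finitely many operations, we may therefore assume that $T$ is still non-convex, that $Q$ is a maximal open convex cone in $T$, and that $T$ is locally convex at every point of $\overline Q\setminus\Lambda$.

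Maximality gives $Q+\Lambda=Q$. The complement of $T$ is a finite union of open convex cones, each of which can be separated from $Q$. So maximality also gives $Q=\{\ell_1>0,\dots,\ell_k>0\}$, and we take this description to be irredundant.

We claim that $k=1$. Suppose that $k\ge2$. Since $T\ne\overline Q$, some tile has interior points both in $Q$ and outside $\overline Q$. So $\operatorname{int}T$ contains a point $w$ in the relative interior of a facet of $\overline Q$, say the facet $\ell_1=0$. For $\varepsilon>0$, consider
$$T_\varepsilon=T\cap\{\ell_2=1,\ \ell_1\ge-\varepsilon,\ \ell_j\ge0\text{ for }j\ge3\}.$$
The points where $T$ is not locally convex form a closed $\Lambda$-invariant cone that meets $\overline Q$ only in $\Lambda$. By compactness of the unit sphere of $\Lambda^\perp$, this cone misses $T_\varepsilon$ for small $\varepsilon$. Also, $T_\varepsilon$ is connected, because its part in each tile is convex and meets $Q\cap\{\ell_2=1\}$.

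By the Tietze–Nakajima theorem, $T_\varepsilon$ is convex. The interior of the cone that it generates contains $Q$ and $w$, which contradicts maximality.

Hence $Q=\{\ell>0\}$. As $T$ is not convex, its boundary contains a flat piece of codimension one whose normal $h$ is not parallel to $\ell$. For every $i$, this $h$ is a facet normal of a tile of $\mathcal K_i$, so $h\in U_i+\mathbb R\ell$ by (3). Take $E=\operatorname{span}(h,\ell)$. □

**Theorem 2.** *Let a finite group $G$ act orthogonally on a space $Z$ in which every nonzero invariant subspace has dimension at least $d\ge2$. Let $W\subseteq Z$ be a nonempty invariant set with a tiling by at most $t$ tiles, where $2t-2<d$. Then $0\in W$. If $0\in\operatorname{int}W$, then $W$ is convex.*

*Proof.* The orbit of a nonzero point spans at least $d$ dimensions and sums to zero. So it has more than $d\ge t$ elements.

Intersect $W$ with a closed ball about $0$, and take the points that are nearest to $0$ within their connected component. Each is the unique nearest point of a tile, so they form an invariant set of size at most $t$. They must all equal $0$. Thus $0\in W$, and every such intersection is connected.

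Suppose that $0\in\operatorname{int}W$ and that $W$ is not convex. By the Tietze–Nakajima theorem, there is a point where $W$ is not locally convex. Let $x\ne0$ be a nearest such point to $0$. The same theorem, applied to smaller balls, shows that
$$Q=\{z\in\operatorname{int}W:\ \|z\|<\|x\|\}$$
is convex. It is also invariant. Put $n=n(Q)$ and $U=U(Q)$, so that $\dim U\le n-1$.

Call $\sigma\in G$ *good* if every tile that contains $\sigma x$ meets $Q$. A tile that misses $Q$ contains at most one point of norm $\|x\|$. So for uniformly random $\sigma$,
$$\Pr[\sigma\text{ is not good}]\le (t-n)/d<1.$$

For each good $\sigma$, apply $\sigma^{-1}$ to the tiling and take tangent cones at $x$. This gives a tiling of the tangent cone of $W$ at $x$. It satisfies $(*)$ with the subspace $\sigma^{-1}U$ and the open cone generated by $Q-x$. By Lemma 4, there is a plane $E$ with $\sigma E\cap U\ne\{0\}$ for all good $\sigma$.

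Write $\Pi_F$ for the orthogonal projection onto $F$, and let $M=\mathbb E_\sigma\Pi_{\sigma E}$. This operator is positive semidefinite, has trace $2$, and commutes with $G$. Each of its eigenspaces has dimension at least $d$, so its eigenvalues are at most $2/d$. The trace of $\Pi_{\sigma E}\Pi_U$ is always nonnegative, and it is at least $1$ for good $\sigma$. Hence
$$\Pr[\sigma\text{ is good}]\le\operatorname{tr}(M\Pi_U)\le 2(n-1)/d.$$
Adding the two bounds gives $d\le t+n-2\le2t-2$, a contradiction. □

### The Characterization

**Theorem 3.** *Let $m\ge9$ and $t\le(m-3)/2$. If a rule is $t$-consistent, neutral, cancellative and non-degenerate, then there is a set $\mathcal S$ as in Definition 1 such that the co-winners at every fractional profile $p$ are exactly*
$$\arg\max_{a\in C}\ \max_{s\in\mathcal S}\ s_a(p).$$
*Conversely, every best-of-$t$ rule has these four properties.*

*Proof of the converse.* Let $\Phi=\max_{a,s}s_a$. Order the pairs $(a,s)$ lexicographically. Classify each profile by the vector $s$ in the first pair with $s_a=\Phi$. Two profiles with the same first pair share it with their sum, so the rule is $t$-consistent.

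The set $W_a$ is the union, within the orthant, of those cones $\{s_a=\Phi\}$ that are full-dimensional. This gives neutrality and cancellation.

Each such cone is convex and $G_a$-invariant, so averaging gives it a $G_a$-invariant interior point. Its boundary therefore has empty interior within the $G_a$-invariant vectors. A profile with $m$ co-winners lies on one of these boundaries, so the rule is non-degenerate. □

We now fix a rule with the four properties and prove the forward direction.

**Removing the boundary of the orthant.** Take the tangent cones of the tiles at a generic positive combination $q$ of $\mathbf 1_+$ and $\mathbf 1_-$. They tile $\mathbb R^L$, and each is invariant under translation by $\operatorname{span}(\mathbf 1_+,\mathbf 1_-)$. By cancellation, $p$ has the same co-winners as $q+\varepsilon p$. So these cones extend the sets $W_a$ beyond the orthant.

We may thus work in $R=\{\mathbf 1_+,\mathbf 1_-\}^\perp$. From now on, the sets $W_a$ cover $R$, and each is tiled by at most $t$ cones. By Corollary 1, essential walls have normals of the form $\sum_cu^c_c$ with $u^c\in X$.

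By (1), any three of the vectors $x_c(p)\in X$ can be prescribed independently. Also, a function has at most one expression as a sum of scores of four or fewer alternatives.

For $Y\subseteq W_a$, the *fiber* of $Y$ over $\xi\in X$ is $Y\cap\{x_a=\xi\}$. Let $Z\subseteq R$ be the kernel of $x_a$. The group $G_a$ fixes no nonzero vector of $Z$, and it fixes exactly one point $o(\xi)$ of the affine space $\{x_a=\xi\}$.

**Lemma 5.** *Generic fibers of $W_a$ are convex. Moreover, $R$ has a tiling by cones, called* cells*, that are permuted by $S_m$ and have these properties.*

1. *Each cell $A$ is the closure of $W_a\cap x_a^{-1}(D)$ for an alternative $a$ and a chamber $D$ of a fixed central hyperplane arrangement in $X$. We call it an $a$-cell. It is $G_a$-invariant.*
2. *A wall between two $a$-cells has a normal of the form $u_a$. For $b\ne a$, a wall between an $a$-cell and a $b$-cell has a normal of the form $u_a-v_b$.*
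3. *Call $(u,v)$ a* contest *of $A$ if $v\ne0$ and $v_b\le u_a$ is a facet inequality of $A$ for some $b\ne a$, and hence for all $b\neq a$. Then $A$ has a contest, and it is cut out by its contests and the condition $x_a\in\overline D$. Each contest inequality defines a facet of every fiber over $D$.*

*Proof.* For generic $\xi$, a nonempty fiber of $W_a$ is $G_a$-invariant and has a tiling by at most $t$ tiles. Apply Theorem 2 with origin $o(\xi)$ and $d=m-2$. It gives $o(\xi)\in W_a$.

If $o(\xi)$ were in another $W_b$, then by symmetry it would be in all of them. Non-degeneracy excludes this for generic $\xi$. So $o(\xi)\in\operatorname{int}W_a$, and the fiber is convex.

Choose a central arrangement in $X$ that contains all the exceptional $\xi$. Require also that each chamber be contained in, or disjoint from, the image under $x_a$ of each tile and each essential wall. Use one arrangement for all $a$, closed under exchanging the parities.

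Over a chamber $D$ with nonempty fibers, the facets of every fiber of $W_a$ come from the same essential walls. So $W_a\cap x_a^{-1}(D)$ is cut out of $x_a^{-1}(D)$ by the inequalities of these walls. Its closure is a convex polyhedral cone. These cones tile $R$, are permuted by $S_m$, and satisfy (1) of the lemma.

Two $a$-cells lie over different chambers, so a wall between them has a normal $u_a$. A wall between an $a$-cell and a $b$-cell has a normal $\sum_cu^c_c$. Every even permutation that fixes $a$ and $b$ preserves both cells, and so fixes this normal. By equation (1), the vectors $u^c$ with $c\ne a,b$ are equal. Subtracting their common value from every $u^c$ proves the second property.

Every facet of $A$ is covered by walls, so it is a contest facet or depends only on $x_a$. Contest facets come from the essential walls over $D$, so they give facets of every fiber over $D$. Finally, if $A$ had no contest, it would equal $x_a^{-1}(\overline D)$. Its interior would then meet that of the $b$-cell $x_b^{-1}(\overline D)$, which is impossible. □

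**Lemma 6.** *Suppose that near some point where $h=h'=0$, the set $W_a$ equals $\{h\ge0,\ h'\ge0\}$. Here $h=u_a-v_b$ and $h'=u'_a-v'_c$ are linearly independent, and $b,c\ne a$ may be equal. Then $u$ and $u'$ are linearly dependent.*

*Proof.* Near a generic such point, the cells appear as convex sectors in the plane with coordinates $(h,h')$. The complement of a quadrant is not convex. So it contains a wall between two cells, neither of which is an $a$-cell. The normal $\alpha h+\beta h'$ of this wall has no $a$-term, so $\alpha u+\beta u'=0$. □

The next lemma shows that the tests that a winner applies to its rivals also hold when it is compared with itself.

**Lemma 7.** *If $(u,v)$ is a contest of an $a$-cell $A$, then $v_a\le u_a$ on $A$.*

*Proof.* It suffices to prove $v(\xi)\le u(\xi)$ for generic $\xi\in D$. In the fiber over $\xi$, start at a generic point of the facet where $h=u_a-v_b$ vanishes. Move in a direction that fixes $x_a$ and $x_b$ and increases the $v$-score of a third alternative. We must eventually leave $A$.

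We do so at a generic point $p$ of a ridge. Its second facet is $h'=u'_a-v'_c=0$, with $v'\neq0$ and $c\ne a,b$. No other facet of $A$ contains $p$.

View the cells at $p$ as sectors in the $(h,h')$-plane. The quadrant $A$ is flanked on one side by a run of $b$-cells, of total angle $\theta_b$. On the other side is a run of $c$-cells, of total angle $\theta_c$. Since $\theta_b+\theta_c\le3\pi/2$, one of the two angles is less than $\pi$. We show that
$$\theta_b<\pi\quad\Longrightarrow\quad v'(\xi)\le u'(\xi)\ \text{ and }\ \theta_c<\pi. \tag{4}$$
This and its symmetric version prove the lemma.

If $\theta_b<\pi$, the run of $b$-cells ends at a wall in $\{h<0\}$. This wall has a normal $g=h'-\alpha h$ that is nonnegative on the last $b$-cell. The normal has no $a$-term, so
$$u'=\alpha u\qquad\text{and}\qquad g=\alpha v_b-v'_c.$$
That $b$-cell is $G_b$-invariant, so it also satisfies $v'_a\le\alpha v_b$. At $p$, this gives $v'_a\le\alpha v_b=v'_c=u'_a$, which is the first part of (4).

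Thus $v'_e\le u'_a$ at $p$ for every $e\in C$, with strict inequality for $e\ne a,b,c$. Summing over $e$ gives $u'(\xi)>0$. So $\alpha\ne0$ and $u\ne0$.

It follows that, up to scale, $g$ is the only combination of $h$ and $h'$ with no $a$-term. Every wall at $p$ that does not bound $A$ is therefore one of the two rays of $\{g=0\}$. By Lemma 5, such a wall separates a $b$-cell from a $c$-cell. Going around the complement of $A$ takes us from $b$ to $c$, so there is exactly one such wall.

The run of $c$-cells is then a single convex sector. Its bounding lines $g=0$ and $h'=0$ are distinct, so $\theta_c<\pi$. □

Let $N$ be the union, over all contests $(u,v)$ of all cells, of the subspaces $\{v_e=0\text{ for all }e\in C\}$. There are finitely many of these, each of codimension $m-1$. By Lemma 7 and $\sum_ev_e=0$, every contest of an $a$-cell $A$ satisfies
$$u_a\ge\max_ev_e>0\quad\text{on }A\setminus N. \tag{5}$$

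The facet normals of a generic fiber of $A$ span at least two dimensions, so its facets are connected through ridges. By Lemma 6 and (5), the vectors $u$ in all contests of $A$ are positive multiples of one vector $u^A$. Put $f_A=u^A_a$.

**Lemma 8.** *If cells $A$ and $A'$ share a wall, there is $\lambda>0$ such that $f_A-\lambda f_{A'}$ vanishes on the wall and is nonnegative on $A$.*

*Proof.* First let $A$ be an $a$-cell and $A'$ a $b$-cell with $b\ne a$. Let the normal $u_a-v_b$ be nonnegative on $A$. If $v\ne0$, then $(u,v)$ is a contest of $A$, so $u\ne0$ by (5). Likewise, $u\ne0$ implies $v\ne0$. So both are nonzero, and they are positive multiples of $u^A$ and $u^{A'}$, respectively. This proves the claim.

Now let both be $a$-cells, and let $\xi$ be generic in the image of the wall under $x_a$. By the first case, a facet with a normal $u_a$ borders only $a$-cells. Only two chambers touch $\xi$, so $A$ and $A'$ have the same full-dimensional fiber over $\xi$.

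Take a facet of this fiber. After scaling, it is given by $v_b\le u_a$ in $A$ and by $v_b\le u'_a$ in $A'$, where $u=u^A$ and $u'=\lambda u^{A'}$ with $\lambda>0$. Hence $u(\xi)=u'(\xi)$, and this value is positive by (5). Only finitely many values of $\lambda$ can arise and $\xi$ is generic, so $u_a=u'_a$ on the wall.

Suppose that $u_a<u'_a$ in the interior of $A$. Near a generic point of the chosen facet, $W_a$ is then $\{v_b\le u_a,\ v_b\le u'_a\}$. By Lemma 6, $u$ and $u'$ are proportional. Since $u(\xi)=u'(\xi)>0$, they are equal, a contradiction. □

*Proof of the forward direction of Theorem 3.*

**Constructing the scores.** We look for positive multipliers $\lambda_A$ such that the functions $\lambda_Af_A$ agree across all walls. Near a point $p\notin N$, the choice $\lambda_A=1/f_A(p)$ works, by (5) and Lemma 8. A local solution is unique up to a common positive factor, because the cells that meet a ball are connected through walls.

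The set $R\setminus N$ is simply connected, since $N$ has codimension at least three. So the local solutions continue to a global one, unique up to a common factor. Each cell receives a single multiplier, because $A\setminus N$ is connected.

By Lemma 8, the resulting piecewise linear function is convex along every generic line. It therefore equals $\Phi=\max_A\lambda_Af_A$. By uniqueness, each $\sigma\in S_m$ multiplies $\Phi$ by a positive constant. This constant is $1$, since $\sigma$ has finite order.

Let $\mathcal S=\{\lambda_Au^A\}$. Even permutations preserve scoring vectors, and odd ones exchange their parities. So $\mathcal S$ is closed under that exchange, $\Phi=\max_{a\in C,\,s\in\mathcal S}s_a$, and every cone $\{s_a=\Phi\}$ with $s\in\mathcal S$ contains a cell.

Nonzero scores of different alternatives are different functions. Hence the generic points of $\{s_a=\Phi\}$ lie in $a$-cells, and the whole cone lies in $W_a$. We conclude that
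$$W_a=\Big\{\max_{s\in\mathcal S}s_a=\Phi\Big\}.$$

**Counting the scores.** Each $s\in\mathcal S$ satisfies $s_a=\Phi$ on an open subset of $W_a$. To prove $|\mathcal S|\le t$, it therefore suffices to show that $\Phi$ is linear on each of the at most $t$ original tiles of $W_a$.

Suppose that it is not linear on a tile $K$. Then a crease passes through $\operatorname{int}K$, and near its generic points $\Phi=\max(s_a,s'_a)$ with $s\ne s'$.

Fix $v\in\mathcal S$. On $Z$, the functions $v_b$ with $b\ne a$ span $m-2>2t-2$ dimensions. So for each set of at most $2t-2$ facet normals of tiles, we can fix a vector $y\in Z$ orthogonal to them with $v_b(y)>0$ for some $b$. This gives finitely many vectors $y$. For $p\in W_a$, the ray $p+\lambda y$ leaves $W_a$ at
$$\tau_y(p)=\min\Big\{\frac{\Phi(p)-w_b(p)}{w_b(y)}:\ w\in\mathcal S,\ b\ne a,\ w_b(y)>0\Big\}.$$

Distinct pairs $(w,b)$ give distinct functions on the crease. Indeed, if two of these functions agree there, comparing them along $Z$ shows that they have the same $b$ and proportional $w$. Then $\Phi>0$ forces the same $w$.

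Choose a generic point $p_0$ of the crease in $\operatorname{int}K$. For each of our vectors $y$, a single pair attains the minimum near $p_0$. So for small generic $z$ and $p^\pm=p_0\pm z$,
$$\tau_y(p_0)<\tfrac12\big(\tau_y(p^+)+\tau_y(p^-)\big). \tag{6}$$

The fibers of $W_a$ through $p^+$ and $p^-$ are convex. By Lemma 3, the walls between tiles inside each fiber have normals that span at most $t-1$ dimensions. Take one of our vectors $y$ that is orthogonal to both spans.

By (2), the rays from $p^\pm$ in direction $y$ stay in $K$ until they leave $W_a$. So both points $p^\pm+\tau_y(p^\pm)y$ lie in $K$. By (6), their midpoint lies outside $W_a$. This contradicts the convexity of $K$. □

### Limits of the Characterization

**The range of $t$.** Let $\mu_{ab}$ be the majority margin of $a$ over $b$. Elect the first $a$ that maximizes $\max_{b\ne a}\mu_{ab}$. Classifying profiles by the first maximizing pair shows that this rule is $(m-1)$-consistent. It is neutral, cancellative and non-degenerate.

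The margins $\mu_{ab}$ with $a<b$ are linearly independent. So for distinct $a,b,c,d$, both $\mu_{ab}-\mu_{cd}$ and $\mu_{ab}+\mu_{cd}$ are normals of essential walls. Hence $V$ contains all margins, and with them an irreducible representation of dimension $\binom{m-1}2$. Thus Corollary 1 and Theorem 3 both fail at $t=m-1$.

**Cancellation.** Elect an alternative ranked first by a strict majority if there is one, and otherwise elect the first Borda winner. This rule is $2$-consistent, neutral and non-degenerate. It is not cancellative, so it is not a best-of-$t$ rule for any $t$.

**Parity.** For $t=1$, closure under exchanging parities forces an ordinary scoring vector, as in Young's theorem. For $t=2$, the set $\mathcal S$ may consist of two vectors that the exchange swaps. The converse in Theorem 3 shows that the axioms allow this.

## 5 Learning Neutral GSRs

### Background on Learning Theory

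A PAC learner receives independent profiles from an unknown distribution, labeled by an unknown rule in a class $\mathcal F$. With probability at least $1-\delta$, it must output a predictor with error at most $\epsilon$.

The *growth function* $\pi_{\mathcal F}(n)$ is the largest number of labelings that $\mathcal F$ induces on $n$ profiles. A set of profiles is *shattered* if each can be given two distinct labels so that $\mathcal F$ realizes every choice between them. The *Natarajan dimension* $\text{N-Dim}(\mathcal F)$ is the largest size of a shattered set. We use two known bounds.

- Any learner that returns a member of $\mathcal F$ agreeing with the sample succeeds with $O\big((\text{N-Dim}(\mathcal F)\log m\log\frac1\epsilon+\log\frac1\delta)/\epsilon\big)$ examples (Ben-David et al., 1995).
- A family of $M\ge k$ polynomials of degree at most two in $k$ real variables has at most $(16eM/k)^k$ sign patterns in $\{-,0,+\}^M$. This is Warren's bound, in the form given by Goldberg and Jerrum (1995).

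### Learnability of Neutral GSRs

Let $\mathcal N_{m,t}$ be the class of rules that elect the first co-winner of some neutral $t$-consistent rule. We do not assume cancellation, non-degeneracy, or any bound on $t$.

Without neutrality, the dimension is at least $m!$ already for $t=1$. Rules that choose between two alternatives by the sign of a linear function shatter the one-voter profiles.

**Theorem 4.** *For all $m\ge2$ and $t\ge1$, $\text{N-Dim}(\mathcal N_{m,t})=O(m^2t^3\log(mt))$. Hence $\mathcal N_{m,t}$ is learnable from a number of examples polynomial in $m$, $t$, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* By Theorem 1, $V$ is a representation of $S_m$ of dimension less than $mt$. The group $S_m$ has fewer than $2^m$ irreducible real representations, so there are at most $2^{m^2t}$ possible isomorphism types. Fix a matrix representation $\rho$ of each type, and fix a ranking $\pi_0$.

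Evaluating a suitable basis of $V$ at the ranking $\sigma\pi_0$ gives $\rho(\sigma)w$, for one of these $\rho$ and some vector $w$. So each $h\in V$ has the form
$$h(P)=\Big\langle c,\ \sum_{\sigma\in S_m}P(\sigma\pi_0)\,\rho(\sigma)w\Big\rangle .$$
For fixed $\rho$ and $P$, this is a polynomial of degree at most two in $(c,w)$.

By Theorem 1, membership in $W_1$ is a fixed Boolean function of the signs of $mt^2$ such expressions, with repetitions if necessary. They share the vector $w$, so $k=2m^2t^3$ real parameters suffice.

By neutrality, membership in $W_a$ is membership of a fixed relabeling of $P$ in $W_1$. Thus the winners of $n$ profiles are determined by $\rho$ and the signs of $nm^2t^2$ polynomials. For $n\ge2t$, Warren's bound gives
$$\pi_{\mathcal N_{m,t}}(n)\le 2^{m^2t}\,(8en/t)^{2m^2t^3}.$$
Shattering $n$ profiles requires this to be at least $2^n$, which forces $n=O(m^2t^3\log(mt))$. □

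The characterization also shows where the computational difficulty lies. Being better on at least one of $t$ scores can encode a union of $t$ halfspaces.

**Theorem 5.** *PAC learning intersections of $t$ halfspaces over $\{\pm1\}^n$ reduces in polynomial time to PAC learning $\mathcal N_{2n+4,t}$. The reduction uses only best-of-$t$ rules whose scores are strictly decreasing and independent of parity.*

*Proof.* Add a constant coordinate, and put $d=n+1$. We may take the halfspaces to be $\langle w^i,y\rangle<0$, where the weights are integers and $\langle w^i,y\rangle$ is never zero on an example. Let $B$ bound the absolute values of the weights, and let $m=2d+2$.

Define $\hat w^i(1)=\hat w^i(2)=0$. For $j\le d$, define $\hat w^i(2j+1)=w^i_j$ and $\hat w^i(2j+2)=-w^i_j$. Use the scoring vectors
$$s^i(k)=\frac{m+1}2-k+\varepsilon\,\hat w^i(k),\qquad\varepsilon=\frac1{3m^2B}.$$

Fix two alternatives $a$ and $b$, and encode $y$ as follows. For each $j$, include a ballot with $b$ first, and with $a$ in position $2j+1$ if $y_j=1$ and in position $2j+2$ otherwise. Then add ballots that begin with $a\succ b$ until $a$ and $b$ have equal Borda scores. This profile has at most $m^2$ voters and does not depend on the weights.

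Every other alternative trails by at least one Borda point, and the $\varepsilon$-terms change each score by at most $1/3$. So the winner is $a$ or $b$. Finally,
$$\max_is^i_a-\max_is^i_b=\varepsilon\max_i\langle w^i,y\rangle\ne0 .$$
Thus there is no tie, and $b$ wins exactly when $y$ lies in all $t$ halfspaces. □

Klivans and Sherstov (2009) showed that, for any fixed $\gamma>0$, a polynomial-time learner for intersections of $n^\gamma$ halfspaces would solve the $\tilde O(n^{1.5})$-unique shortest vector problem in polynomial time. Daniely and Vardi (2021) showed that intersections of $\omega(1)$ halfspaces are not learnable in polynomial time, assuming local pseudorandom generators of every polynomial stretch. Both results allow arbitrary efficiently computable predictors.

**Corollary 2.** *If that lattice problem is hard, or if such generators exist, then $\mathcal N_{m,t}$ is not PAC-learnable in polynomial time. Under the second assumption, this holds however slowly $t$ tends to infinity with $m$.*

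## 6 Conclusions

Young's description of neutral consistent rules persists up to a degree of consistency linear in the number of alternatives. Under cancellation and non-degeneracy, each additional degree allows one more scoring vector. For every degree, neutrality makes the sample complexity polynomial in $m$ and $t$. So the learnability that Haghtalab suggested holds for the number of examples, and under standard assumptions it fails for running time.

Three questions remain open. We do not know whether Theorem 3 holds for $(m-3)/2<t\le m-2$. We do not know whether non-degeneracy follows from the other axioms, as it does for $t=1$. Finally, without cancellation, Corollary 1 still shows that positions and parities determine the co-winners, but we have no exact list of the rules.

## References

Aharoni, R., and Linial, N. 1986. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *Journal of Combinatorial Theory, Series A* 43.

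Aurenhammer, F. 1987. A criterion for the affine equivalence of cell complexes in $R^d$ and convex polyhedra in $R^{d+1}$. *Discrete & Computational Geometry* 2.

Ben-David, S.; Cesa-Bianchi, N.; Haussler, D.; and Long, P. M. 1995. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *Journal of Computer and System Sciences* 50.

Caragiannis, I., and Fehrs, K. 2021. The complexity of learning approval-based multiwinner voting rules. arXiv:2110.00254.

Daniely, A., and Vardi, G. 2021. From local pseudorandom generators to hardness of learning. In *COLT*.

Daugherty, Z.; Eustis, A. K.; Minton, G.; and Orrison, M. E. 2009. Voting, the symmetric group, and representation theory. *American Mathematical Monthly* 116.

Goldberg, P. W., and Jerrum, M. R. 1995. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

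Gowers, W. T. 2008. Quasirandom groups. *Combinatorics, Probability and Computing* 17.

Haghtalab, N. n.d. Learning generalized scoring rules. Manuscript, Carnegie Mellon University.

James, G., and Kerber, A. 1981. *The Representation Theory of the Symmetric Group*. Addison-Wesley.

Klivans, A. R., and Sherstov, A. A. 2009. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences* 75.

Lederer, P. 2026. Characterizations of sequential scoring rules in rank aggregation. arXiv:2612.04276.

León, E., and Ziegler, G. M. 2015. Spaces of convex $n$-partitions. arXiv:1511.02904.

Myerson, R. B. 1995. Axiomatic derivation of scoring rules without the ordering assumption. *Social Choice and Welfare* 12.

Procaccia, A. D.; Zohar, A.; Peleg, Y.; and Rosenschein, J. S. 2009. The learnability of voting rules. *Artificial Intelligence* 173.

Rado, R. 1942. A theorem on independence relations. *Quarterly Journal of Mathematics* 13.

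Rasala, R. 1977. On the minimal degrees of characters of $S_n$. *Journal of Algebra* 45.

Smith, J. H. 1973. Aggregation of preferences with variable electorate. *Econometrica* 41.

Tietze, H. 1928. Über Konvexheit im kleinen und im großen und über gewisse den Punkten einer Menge zugeordnete Dimensionszahlen. *Mathematische Zeitschrift* 28.

Xia, L. 2025. A linear theory of multi-winner voting. arXiv:2503.03082.

Xia, L., and Conitzer, V. 2008. Generalized scoring rules and the frequency of coalitional manipulability. In *ACM Conference on Electronic Commerce*.

Xia, L., and Conitzer, V. 2009. Finite local consistency characterizes generalized scoring rules. In *IJCAI*.

Young, H. P. 1975. Social choice scoring functions. *SIAM Journal on Applied Mathematics* 28.
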